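# The price of diversity: exact sharpness-diversity curves for flat ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks in an ensemble have been observed to agree more as they become flatter. SharpBalance counters this by letting each member fit all the data while minimizing sharpness on its own subset. We analyze both effects in a nonconvex model: two-layer diagonal linear networks that interpolate noisy sparse regression data. First, we bound the diversity and the error of every ensemble in terms of its excess sharpness, and show that the error bound is optimal up to constants. Second, we compute the exact limiting sharpness-diversity curve of SharpBalance with fixed subsets. Near the flattest minimum, diversity grows as the $2/3$ power of excess sharpness while individual error stays constant. Third, with smaller subsets SharpBalance reaches the minimax rate, although each member has only a logarithmic rate. In superpolynomial dimension, it does so with asymptotically flattest members.

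## 1 Introduction

An ensemble improves on its members only to the extent that they disagree. Lu et al. (2024) observed that sharpness-aware minimization (SAM; Foret et al., 2021) improves individual networks but makes them agree more. As a remedy they proposed SharpBalance, in which different members reduce sharpness on different training samples.

Their analysis concerns finitely many SAM steps on noiseless least squares. In that model the Hessian is constant, and a member trained on a subset never sees the other samples. This leaves two questions open. Must flat *minima* agree? And what does SharpBalance gain once every member fits every sample? We answer both for diagonal linear networks, a standard model in which minimizing sharpness changes the learned features.

**A trade-off imposed by the landscape.** With $n$ samples in dimension $d$, put $L\approx\log(d/n)$. If the members are $\varrho$ times as sharp as necessary, the relevant quantity is the *price* $\tau=L(1-\varrho^{-2})$. At vanishing price, ensembling gains nothing. At price $\tau$, it can divide the excess risk of the flattest network by at most $Ce^{\tau}$.

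**What SharpBalance buys.** Subsets of size $k\gg L$ cost about $4L^2/k$ in the range we study. For bounded price we find the gain exactly. For larger prices we find its exponent.

The main results are as follows.

- **A law for all ensembles.** Theorem 1 holds for any training method, and Theorem 4 attains its error bound.
- **An exact curve.** Theorem 2 gives the diversity and error of SharpBalance in closed form.
- **An exponential gain.** Theorem 3 shows that averaging can turn an excess risk of order $1/\log n$ into one of order $(\log n)/n$.

Appendix A discusses earlier work.

## 2 Background

**Preliminaries.** We observe $y=X\beta^*+\xi$. The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, $\xi\sim N(0,\sigma^2I)$ is independent of $X$, and $\beta^*$ has at most $s$ nonzero entries. We fix $\delta\in(0,1)$ and let $n\to\infty$ with
$$d\ge n^{1+\delta},\qquad 1\le s\le n/(\log d)^{10}.$$
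Constants $c,C>0$ may depend on $\delta$, and all estimates are uniform in $\beta^*$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define
$$2\bar\Phi(t)=n/d,\qquad L=t^2/2=\log(d/n)-O(\log\log d).$$

The network is $f_\theta(x)=\langle\beta,x\rangle$, where $\theta=(u,v)$ and $\beta_j=u_j^2-v_j^2$. It *interpolates* if $X\beta=y$. Its loss on a set $B$ of samples is $\mathcal L_B(\theta)=\frac1{2|B|}\sum_{i\in B}(f_\theta(x_i)-y_i)^2$.

**Sharpness metric.** We use the Hessian trace
$$\kappa_B(\theta)=\operatorname{tr}\nabla^2\mathcal L_B(\theta)=4\sum_jw_j(B)(u_j^2+v_j^2),\qquad w_j(B)=\frac1{|B|}\sum_{i\in B}X_{ij}^2 .$$
This is average-case sharpness: for $\varepsilon\sim N(0,\rho^2I)$, we have $\mathbb E\mathcal L_B(\theta+\varepsilon)=\mathcal L_B(\theta)+\rho^2\kappa_B(\theta)/2+\text{const}$.

Write $\kappa=\kappa_{[n]}$. Let $\kappa_{\min}$ be its minimum over interpolators, and let $\kappa_*=4\sum_jw_j([n])|\beta_j^*|$ be the least sharpness of the teacher. The relative sharpness of a network and the *price* of an ensemble $\theta_1,\dots,\theta_M$ are
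$$\varrho(\theta)=\frac{\kappa(\theta)-\kappa_*}{\kappa_{\min}-\kappa_*},\qquad \tau=\max_m L\big(1-\varrho(\theta_m)^{-2}\big).$$

**Diversity and ensembling.** With $\bar\beta=\frac1M\sum_m\beta_m$, the individual and ensemble excess risks are
$$R_{\rm ind}=\frac1M\sum_m\|\beta_m-\beta^*\|^2,\qquad R_{\rm ens}=\|\bar\beta-\beta^*\|^2 .$$
The diversity $\mathbb D$ is the variance of the members' predictions, averaged over test inputs. It equals $R_{\rm ind}-R_{\rm ens}$.

**SharpBalance.** Fix disjoint blocks $B_1,\dots,B_M\subset[n]$ of size $k$, with $M\ge2$. Member $m$ minimizes $\kappa_{B_m}$ among interpolators of all $n$ samples. This is the $\rho\to0$ limit of using the perturbed loss on $B_m$ and the ordinary loss elsewhere. The problem is a linear program in $(u_j^2,v_j^2)$. Its solution has $u_jv_j=0$ and
$$\beta_m=\arg\min\Big\{\sum_jw_{mj}|\beta_j|:X\beta=y\Big\},\qquad w_{mj}=w_j(B_m).\tag{1}$$

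Theorems 2–4 each refer to an event $G$ of probability $1-O(d^{-8})$. Statements about the price hold on $G$, and $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_G]$.

## 3 Theoretical Analysis of the Trade-off

All proofs are in Appendix B.

**Arbitrary ensembles.** Let $r_-(\tau)\le1\le r_+(\tau)$ be the solutions of $r-1-\log r=\tau$.

**Theorem 1 (Trade-off for Every Ensemble).** *With probability $1-O(d^{-10})$, every ensemble of interpolators with price $\tau\le(1-\delta)L$ satisfies*
$$ce^{-\tau}\le \frac{LR_{\rm ens}}{\sigma^2}\le\frac{LR_{\rm ind}}{\sigma^2}\le C(1+\tau).$$
*Uniformly for bounded $\tau$, the outer bounds can be replaced by $r_-(\tau)-o(1)$ and $r_+(\tau)+o(1)$. In particular, $L\mathbb D/\sigma^2\le r_+(\tau)-r_-(\tau)+o(1)$.*

Thus $\mathbb D/R_{\rm ind}\to0$ whenever all members have $\varrho=1+o(1/L)$, however they were trained.

**SharpBalance at bounded price.** For $a\ge0$ define
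$$H(a)=2(1-a^2)\bar\Phi(a)+2a\varphi(a),\qquad \Gamma(a)=a^2-1+H(a).$$
We have $H'(a)=-4a\bar\Phi(a)$ and $\Gamma'(a)=2a(1-2\bar\Phi(a))$. So $H$ decreases from $1$ to $0$, and $\Gamma$ increases from $0$ to $\infty$.

**Theorem 2 (Exact Sharpness-diversity Curve).** *Suppose $4L^2/k\to\tau_0\in(0,\infty)$, and let $\Gamma(a)=\tau_0$. Then SharpBalance has price $\tau_0+o(1)$, and*
$$\frac{L}{\sigma^2}\,\bar{\mathbb E}R_{\rm ind}=1+o(1),\qquad \frac{L}{\sigma^2}\,\bar{\mathbb E}\,\mathbb D=\Big(1-\frac1M\Big)\big(1-H(a)\big)+o(1).$$

Each member is as accurate as the flattest network, and a large ensemble removes the fraction $1-H(a)$ of that error. At $a=1$, a price of $0.48$ removes 52%. Expanding at $a=0$ gives
$$1-H(a)\sim(9\pi/8)^{1/3}\,\tau_0^{2/3}\qquad(\tau_0\to0).$$
The curve therefore has infinite slope at the flattest minimum.

**Smaller blocks.** Let $I(w)=w-1-\log w$ and $\Lambda(z)=\min_{w>0}\{zw^2/2+I(w)\}$. Define $z_k$ by $k\Lambda(z_k)=2L$, and put
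$$\tau_k=L-\tfrac k2z_k\Lambda'(z_k),\qquad\gamma_k=k\Lambda(z_k/2)-L .$$

**Theorem 3 (Error Exponent of SharpBalance).** *Let $\delta L\le k\le L^2/\delta$ and $M=\lfloor n/k\rfloor$. Then the price is $\tau_k+O(\sqrt{\tau_k})$, we have $\bar{\mathbb E}R_{\rm ind}\asymp\sigma^2/L$, and*
$$\frac cL\,e^{-\gamma_k-C\sqrt{\tau_k}}\le\frac{\bar{\mathbb E}R_{\rm ens}}{\sigma^2}\le\frac CL(1+\gamma_k)^2e^{-\gamma_k}+\frac{CsL}n .$$
*Moreover $\tau_k\asymp L^2/k$ and $\max(\tau_k/2,\,L-k/2)\le\gamma_k\le\tau_k$. If $k/L\to\infty$, then $\tau_k\sim4L^2/k$ and $\gamma_k\sim\tau_k/2$.*

The minimax rate over all estimators is $\sigma^2s\log(d/s)/n\asymp\sigma^2sL/n$ (Raskutti et al., 2011). Theorem 3 reaches it once $\gamma_k\ge\log n$, which gives the following.

**Corollary (Minimax Rate).** *SharpBalance with $M=\lfloor n/k\rfloor$ has $\bar{\mathbb E}R_{\rm ens}\le C\sigma^2s\log(d)/n$ in each of these cases:*

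1. *$d\ge n^{2+\delta}$ and $k=\lceil\log(d/n^2)\rceil$.*
2. *$\log d/\log n\to\infty$ and $k=\lfloor L^2/\log n\rfloor$. Here every member also has $\varrho=1+O(\log n/\log d)$ on $G$.*

Neither choice of $k$ requires knowing $s$ or $\sigma$.

**Balancing over parameters.** For $L\ll k\ll L^2$, the exponent $\gamma_k$ is half of what Theorem 1 permits. Splitting the parameters closes this gap. Assign each coordinate independently to a uniformly random member. In (1), set $w_{mj}=1$ if $j$ is assigned to $m$, and $w_{mj}=3/\sqrt\delta$ otherwise. This amounts to giving each member its own coordinatewise perturbation radii.

**Theorem 4 (The Trade-off Is Attained).** *For $2\le M\le e^{(1-\delta)L}$, this ensemble has price at most $\log M+C$, and*
$$\bar{\mathbb E}R_{\rm ens}\le C\sigma^2\Big(\frac1{ML}+\frac{sL}n\Big).$$

Together with Theorem 1 and the minimax lower bound, this determines the optimal rate under a price budget $\tau\le(1-\delta)L$:
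$$\sigma^2\Big(\frac{e^{-\tau}}L+\frac{s\log d}n\Big).$$
For bounded $\tau$, the flattest network already has this rate by Theorem 1.

## 4 Conclusion

In diagonal linear networks, the sharpness-diversity trade-off is a property of the set of minima. It rules out any gain from ensembling only within a relative sharpness window of width $o(1/\log(d/n))$. Beyond that window, ensemble error can fall exponentially in the price, and SharpBalance achieves at least half of the optimal exponent.

**Limitations.** The networks are linear in their input, and the design is isotropic Gaussian. We study exact minimizers of average-case sharpness and make no claim about training dynamics. The blocks are fixed in advance, as in the theory of Lu et al., whereas their experiments select much larger subsets adaptively. We do not claim that the diversity bound in Theorem 1 is tight.

# Appendix

## A Related work

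**Sharpness and generalization.** Li et al. (2022) showed that label-noise SGD minimizes the Hessian trace in our model, and identified it with a weighted $\ell_1$ norm. Wen et al. (2023) connected the trace to SAM with batch size one. Bui et al. (2024) give generalization upper bounds for sharpness-aware ensembles.

**Interpolation.** The closest technical work is Wang et al. (2022), who proved that the minimum $\ell_1$-norm interpolator has risk $(1+o(1))\sigma^2/\log(d/n)$. Kur and Pathak (2026) refined this, and Barzilai and Shamir (2026) showed that it can fail for other designs. Theorem 1 extends the localization argument of Wang et al. and Koehler et al. (2021) from the minimizer to prices up to $(1-\delta)L$.

Chatterji and Long (2022) showed that sparse interpolators are necessarily inaccurate. Dense interpolators with fast rates are known. Muthukumar et al. (2020) construct an optimal one in two stages, and Zhou and Ge (2023) obtain $\sigma^2s\log^5(d)/n$ with a modified architecture. In our setting the fast rate comes from averaging sparse flat minima.

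**Ensembling.** Koriyama et al. (2024) compute exact overlaps for estimators fitted to subsamples when $d\asymp n$. Our members all fit the same data. The two-valued weights in Theorem 4 follow the randomized lasso of Meinshausen and Bühlmann (2010).

**Techniques.** Deleting one column is the cavity method, as in El Karoui et al. (2013). The Gaussian rotation and the Hermite estimate are standard in the study of chaos (Chatterjee, 2014). The relation $\Gamma(a)\asymp a^3$ parallels the exponent 3 found by Aldous and Percus (2003) for near-optimal matchings.

## B Proofs of the Theorems in Section 3

By scaling, take $\sigma=1$. Let $J=\operatorname{supp}\beta^*$ and $\Delta=\beta-\beta^*$, so interpolation means $X\Delta=\xi$. Write $X_j$ for column $j$, $\|\Delta\|_w=\sum_jw_j|\Delta_j|$, $x_\pm=\max(\pm x,0)$, and $p=n/(2d)$. An event holds *typically* if it fails with probability $O(d^{-10})$. Note that $L\asymp\log d$ and $n\ge csL^{10}$.

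Let $\psi(x)=\mathbb E(|g|-x)_+^2$ for standard normal $g$. For $x>0$ and $x'\ge0$,
$$\bar\Phi(x+x')\le e^{-xx'}\bar\Phi(x),\quad\bar\Phi(x-x')\le e^{(x+1)x'}\bar\Phi(x),\quad\psi(x)\le4\bar\Phi(x)/x^2.\tag{2}$$
The last bound is asymptotically exact as $x\to\infty$. By the first two, shifting an argument of size $O(\sqrt L)$ by $O(L^{-1/2})$ changes $\bar\Phi$ by a bounded factor.

We use Gordon's min-max theorem in the following form (Thrampoulidis et al., 2015). For a standard Gaussian matrix $\mathsf G$, independent standard Gaussian vectors $g,g'$, compact domains and continuous $\chi$,
$$\mathbb P\big(\min_x\max_z\,\{z^\top \mathsf Gx+\chi(x,z)\}<b\big)\le2\,\mathbb P\big(\min_x\max_z\,\{\|x\|\langle g,z\rangle+\|z\|\langle g',x\rangle+\chi(x,z)\}\le b\big).$$
Below, $z$ always ranges over a unit ball in this inequality.

**Common setting for Theorems 2–4.** Consider members 1 and 2. Let $U=B_1\cup B_2$, or $U=\emptyset$ for Theorem 4. Thus $|U|\le CL^2$. The triples $(X_j,w_{1j},w_{2j})$ are independent copies of a triple $(Z,w,w')$ in which $Z_{U^c}$ is independent of $(Z_U,w,w')$. We drop the member index when discussing member 1.

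By the $\chi^2$ tail bound, there is a constant $A$ with $\mathbb P(w\notin[1/A,A])\le d^{-20}$. Given $w,w'\in[1/A,A]$, the two blocks of $Z_U$ are uniform on spheres. Hence each $\langle Z,\zeta\rangle$ is conditionally symmetric, is sub-Gaussian with variance proxy $A\|\zeta\|^2$, and has variance at least $\|\zeta\|^2/A$. Define $T\asymp\sqrt L$ and $q\in(0,1]$ by
$$\mathbb E\bar\Phi(Tw)=p,\qquad \mathbb E\bar\Phi(T\max(w,w'))=pq .$$

Call $\lambda\in\mathbb R^n$ *feasible* if $|\langle X_j,\lambda\rangle|\le w_j$ for all $j$. By duality, the value of (1) is $V(y)=\max\langle\lambda,y\rangle$ over feasible $\lambda$. The maximizer, called the *certificate*, is almost surely unique because $V$ is convex and $y$ has a density. The minimizer in (1) is almost surely unique because the vectors $X_j/w_j$ are in general position.

Put $e=\xi_{U^c}/\|\xi_{U^c}\|$ and decompose orthogonally
$$\lambda=\lambda_0e+\lambda_U+\mu .$$
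Typically all weights lie in $[1/A,A]$, the singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$, $\|\xi_U\|\le CL$, and $\|\xi_{U^c}\|=\sqrt n+O(L)$. Every feasible $\lambda$ then satisfies
$$\|\lambda\|\le2A,\qquad\langle\lambda,\xi\rangle=\lambda_0\sqrt n+O(L).\tag{3}$$

Lemmas 1–3 also hold, with the same proofs, after one column is deleted.

**Lemma 1 (Primal Bound).** *Let $\omega_1,\dots,\omega_d\ge0$ be independent of the samples outside $U$, and let $\Omega^2=\sum_j\psi(\omega_j)$. With probability $1-Ce^{-cL^2}$, every solution of $X\Delta=\xi$ satisfies*
$$\|\Delta\|_\omega+\Omega\|\Delta\|\ge(1-L^{-2})\sqrt{n(1+\|\Delta\|^2)}.$$
*If the $\omega_j$ are i.i.d. and $d\,\mathbb E\psi(\omega_j)\le Kn/L$ with $K\asymp1$, then typically every solution satisfies*
$$\|\Delta\|_\omega-\frac{\sqrt n}L\|\Delta\|\ge\sqrt n\Big(1-\frac{K+o(1)}{2L}\Big).\tag{4}$$

*Proof.* Consider unit vectors $(x,x_0)$ with $\|x\|_\omega+\Omega\|x\|\le(1-L^{-2})\sqrt n$. On this set,
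$$|\langle g',x\rangle+g_0'x_0|\le(1-L^{-2})\sqrt n+\big(\|(|g'|-\omega)_+\|-\Omega\big)_++|g'_0| .$$
By Gaussian concentration, with probability $1-Ce^{-cL^2}$ the last two terms are at most $L$, and $g\in\mathbb R^{n-|U|}$ has norm at least $\sqrt n-L$. Gordon's theorem then shows that the set misses the kernel of $[X,\xi]$ restricted to the rows $U^c$. That kernel contains $(\Delta,-1)$, which proves the first claim.

Since $\psi\le1$, Chernoff's bound typically gives $\Omega^2\le(K+o(1))n/L$. Now (4) follows from $b\sqrt{1+x^2}-b'x\ge\sqrt{b^2-b'^2}$, valid for $b\ge b'\ge0$. ∎

**Lemma 2 (Dual Bound).** *Let $\Psi(\lambda)=\mathbb E\min\{(|\langle Z,\lambda\rangle|-w)_+^2,1\}$. Typically, every feasible $\lambda$ satisfies*
$$(d-1)\Psi(\lambda)\le n(\|\mu\|+L^{-2})^2 .$$

*Proof.* Condition on $\xi$ and fix $(\lambda_0,\lambda_U,\|\mu\|)$. The distance from $X^\top\lambda$ to the box $\prod_j[-w_j,w_j]$ is $\max_{\|z\|\le1}\{\langle z,X^\top\lambda\rangle-\|z\|_w\}$.

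The part of $X$ that multiplies $\mu$ is Gaussian and independent of the weights and the rest of $X$. Apply Gordon's theorem to it, minimizing over the direction of $\mu$. The auxiliary value is at least $(\sum_j\zeta_j^2)^{1/2}-\|\mu\|\|g'\|$, where the $\zeta_j$ are independent copies of $(|\langle Z,\lambda\rangle|-w)_+$. By Chernoff's bound and Gaussian concentration, this is at least
$$\sqrt{(d-1)\Psi(\lambda)}-L^2-\|\mu\|(\sqrt n+L^2)$$
with probability $1-2e^{-L^4/2}$.

Take a union bound over a $1/d$-net of the triples $(\lambda_0,\lambda_U,\|\mu\|)$ allowed by (3). It has $e^{O(L^3)}$ points. The distance and $\sqrt{d\Psi}$ are both $O(\sqrt d)$-Lipschitz in $\lambda$, and feasible points have distance zero. Finally, $L^2=o(\sqrt n/L^2)$. ∎

**Lemma 3 (Shape of the Certificate).** *Fix $K$. Typically, every feasible $\lambda$ with $\langle\lambda,\xi\rangle\ge(1-K/L)\sqrt n/T$ satisfies*
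$$T\lambda_0=1+O(1/L),\qquad\|\lambda_U\|+\|\mu\|=O(1/L).$$
*For $K$ large enough, the certificate is typically such a point.*

*Proof.* For the certificate and the solution of (1),
$$\langle\lambda,\xi\rangle\ge V(y)-\|\beta^*\|_w\ge\|\Delta\|_w-2A\|\Delta_J\|_1.\tag{5}$$
Apply (4) with $\omega_j=Tw_j$, using (2) and $\|\Delta_J\|_1\le\sqrt s\|\Delta\|$. This proves the last claim.

For the first claim, (3) gives $T\lambda_0\ge1-C/L$. Put
$$\vartheta=(\lambda_0^2+\|\mu\|^2)^{1/2},\qquad x=L\min\{(T\vartheta-1)_++\|\lambda_U\|,\,1\}.$$
Given weights in $[1/A,A]$, the Paley–Zygmund inequality gives $\langle Z,\lambda_U\rangle\ge c\|\lambda_U\|$ with probability at least $c$. For such weights,
$$(w+1/L-c\|\lambda_U\|)/\vartheta\le Tw+(C-c'x)/\sqrt L .$$
By (2), $\mathbb P(\langle Z,\lambda\rangle\ge w+1/L)\ge cpe^{cx}$. Hence $\Psi(\lambda)\ge cpe^{cx}/L^2$, and Lemma 2 yields
$$e^{cx}\le C(1+L^2\|\mu\|^2).$$
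The right side is $O(L^2)$, so $x<L$. Then $L^2\|\mu\|^2=L^2(\vartheta^2-\lambda_0^2)\le C(1+x)$, which forces $x\le C$. ∎

**Lemma 4 (One Coordinate).** *Let $\Delta,\Delta'$ be the errors of two members. There is $b_*=C\sqrt{L/n}$ such that, for each $j$, typically $|\Delta_j|\le b_*$. For $j\notin J$, the following hold up to additive errors $O(d^{-10})$.*

- *(a) $\mathbb P(|\Delta_j|>b)\le Cpe^{-cb\sqrt{nL}}$ for $0\le b\le b_*$.*
- *(b) $\mathbb P(\Delta_j\Delta_j'\ne0)\le Cpq$ and $\mathbb P(\Delta_j\Delta_j'<0)=0$.*
- *(c) For $b=(nL)^{-1/2}$, $\mathbb P(\Delta_j>b)\ge cp$ and $\mathbb P(\Delta_j>b,\Delta_j'>b)\ge cpq$.*

*Proof.* Let $V_{-j}$ be the value function without column $j$. Then $\Delta_j$ minimizes the convex function
$$F(b)=w_j|\beta_j^*+b|+V_{-j}(X_{-j}\beta^*_{-j}+\xi-bX_j).\tag{6}$$
Fix $b\in[0,b_*]$, put $\nu=\sqrt{1+b^2}$, and rotate:
$$\tilde\xi=(\xi-bX_j)/\nu,\qquad Z=(X_j+b\xi)/\nu .$$
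These are independent standard Gaussian vectors. By homogeneity, the gradient $\lambda$ of $V_{-j}$ in (6) is the certificate for teacher $\beta^*_{-j}/\nu$ and noise $\tilde\xi$. So $\lambda$ is independent of $Z$, and Lemma 3 applies with $e$ built from $\tilde\xi$. Therefore
$$\nu\langle\lambda,X_j\rangle=\langle\lambda,Z\rangle-b\langle\lambda,\tilde\xi\rangle=\langle\lambda,Z\rangle-(1+O(1/L))\,b\sqrt n/T .$$

Let $w$ be the weight computed from $Z$ in place of $X_j$. Typically $|\nu w_j-w|\le Cb$, since $Z$ and $\tilde\xi$ have norm $O(\sqrt k)$ on each block. For $j\notin J$, the right derivative of $F$ at $b$ is $w_j-\langle\lambda,X_j\rangle$. Hence, typically,
$$\langle\lambda,Z\rangle>w+\frac{2b\sqrt n}T\ \Longrightarrow\ \Delta_j>b\ \Longrightarrow\ \langle\lambda,Z\rangle\ge w+\frac{b\sqrt n}{2T}.\tag{7}$$
For $j\in J$, the second implication holds with $-w$ in place of $w$. Since $\|\lambda\|\le2/T$, choosing the constant in $b_*$ large makes $\Delta_j\le b_*$ typical. Negative values are symmetric.

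Write $\langle\lambda,Z\rangle=\lambda_0h+Y$ with $h=\langle e,Z\rangle$, and likewise for the second member. The standard normal variable $h$ is independent of $(Y,Y',w,w')$. Given the certificates and weights in $[1/A,A]$, both $LY$ and $LY'$ are sub-Gaussian with bounded variance proxy. So (2) gives, for bounded $x\ge0$,
$$\mathbb P(\langle\lambda,Z\rangle\ge x\mid w,w')\le C\bar\Phi(Tx)\,\mathbb E[e^{CL|Y|}\mid w,w']\le C\bar\Phi(Tx).$$
With (7) and (2), this proves (a).

Taking $b=0$ and the smaller of the two members' conditional bounds proves the first part of (b). Opposite signs require $|\langle\lambda-\lambda',Z\rangle|\ge2/A$. This has probability $O(e^{-cL^2})$, because $\|\lambda-\lambda'\|\le C/L$.

For (c), we have $|Y|,|Y'|\le C/L$ with conditional probability at least $1/2$. In that case $h\ge Tw+C'/\sqrt L$ implies the left side of (7). Using $\max(w,w')$ in place of $w$ handles both members at once. Apply (2). ∎

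Let $G$ be the event that $\|\beta_m-\beta^*\|_\infty\le b_*$ for all $m$, intersected with the typical events used below to compute each member's sharpness. Since $M\le d$, we have $\mathbb P(G^c)=O(d^{-8})$.

**Proposition 1 (Ensemble Risk).** *We have $\bar{\mathbb E}R_{\rm ind}\asymp1/L$ and*
$$\frac{cq}L-O(d^{-7})\le\bar{\mathbb E}R_{\rm ens}\le\frac CL\Big(\frac1M+q\log^2\frac{e^2}q\Big)+\frac{CsL}n .$$

*Proof.* The coordinates in $J$ contribute at most $sb_*^2=O(sL/n)$ to either risk. For $j\notin J$, parts (a) and (c) of Lemma 4 give $\bar{\mathbb E}\Delta_j^2\asymp p/(nL)$. Parts (b) and (c) give $\bar{\mathbb E}\Delta_j\Delta_j'\ge cpq/(nL)-O(d^{-8})$.

For the upper bound, take $b=C\log(e^2/q)/\sqrt{nL}$ in
$$|\Delta_j\Delta_j'|\le b^2\mathbf 1\{\Delta_j\Delta_j'\ne0\}+\Delta_j^2\mathbf 1\{|\Delta_j|>b\}+\Delta_j'^2\mathbf 1\{|\Delta'_j|>b\},$$
and apply (a) and (b). Sum over coordinates and pairs of members. ∎

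### B.1 Proof of Theorem 1

Wang et al. (2022, Proposition 2) show that, for $Cn\le d\le e^{cn^{1/5}}$,
$$\min_{X\Delta=\xi}\|\Delta\|_1^2\le\frac n{t^2}\Big(1-\frac2{t^2}+\frac C{t^4}\Big)$$
with probability at least $1-18e^{-n/\log^5(d/n)}$.

Typically $w_j([n])=1+O(L^{-2})$ for all $j$. The triangle inequality then gives
$$(1-CL^{-2})\|\Delta\|_1-3\|\Delta_J\|_1\le\frac{\kappa(\theta)-\kappa_*}4\le(1+CL^{-2})\|\Delta\|_1,\tag{8}$$
where the upper bound requires $u_jv_j=0$ for all $j$. Combining these facts with (4) for $\omega_j=t$,
$$1-\frac{1+o(1)}{2L}\le\frac{t(\kappa_{\min}-\kappa_*)}{4\sqrt n}\le1-\frac1{2L}+\frac C{L^2}.\tag{9}$$

Apply Lemma 1 with $\omega_j=t\sqrt{1-x/L}$, simultaneously for all $x\in L^{-1}\mathbb Z\cap[-L,(1-\delta/2)L]$. Mills' ratio gives $\Omega^2\le(1+C/L)(n/L)e^x(1-x/L)^{-3/2}$. Take any interpolator of price at most $\tau$, and put $r=L\|\Delta\|^2$. By (8) and (9),
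$$\Big(1-\frac1{2L}\Big)\sqrt{\frac{L-x}{L-\tau}}+\frac{(1+C/L)\sqrt{re^x}}{L(1-x/L)^{3/4}}\ge\Big(1-\frac C{L^2}\Big)\sqrt{1+\frac rL}.$$

We use this inequality three times.

- With $x\in[\tau,\tau+1]$, it gives $r\ge ce^{-\tau}$.
- With $x=0$, it gives first $r\le CL$ and then $r\le C(1+\tau+\sqrt r)$. Hence $r\le C(1+\tau)$.
- For bounded $\tau$, take $x$ within $1/L$ of $-\log r$. Expanding to order $1/L$ gives $r-1-\log r\le\tau+O(1/L)$.

These bounds apply to each member. They also apply to $\bar\beta$, which interpolates and, by convexity of the weighted $\ell_1$ norm, is represented by a network of price at most $\tau$. ∎

### B.2 Proof of Theorem 2

Constants may now depend on $\tau_0$. The variable $W=t^2(w-1)$ converges to $N(0,2\tau_0)$ and has bounded exponential moments of each fixed order. For standard normal $h$, the variable $\eta=t(h-t)$ has density $(1+o(1))\,p\,e^{-\eta-\eta^2/(2t^2)}$.

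Dominated convergence using (2) gives $T=t+(\tau_0+o(1))/t$. For fixed $\epsilon\in[0,2]$, it also shows that
$$\omega_j=(t+\epsilon^2\tau_0/t)\,(1+\epsilon(w_j-1))_+$$
satisfies $d\,\mathbb E\psi(\omega_j)=(1+o(1))n/L$. By (4), typically all solutions of $X\Delta=\xi$ obey
$$\sum_j(1+\epsilon(w_j-1))|\Delta_j|-2A\|\Delta_J\|_1\ge\frac{\sqrt n}t\Big(1-\frac{1+\epsilon^2\tau_0+o(1)}{2L}\Big).\tag{10}$$

**Step 1: Certificates are stable.** Fix $j\notin J$. Let $\mathcal K$ be the convex set of $\lambda$ that satisfy all constraints except the $j$th, together with
$$\langle\lambda,\xi\rangle\ge\frac{\sqrt n}t\Big(1-\frac{1+\tau_0+\epsilon_n}{2L}\Big),$$
where $\epsilon_n\to0$ slowly. By (5) and (10), $\mathcal K$ typically contains the certificates both with and without column $j$.

Put $f(\xi')=V_{-j}(X\beta^*+\xi')$. A subgradient of $f$ at a point within distance 1 of $\xi$ is optimal at $\xi$ up to an additive $4A$. So these subgradients also lie in $\mathcal K$.

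For $\lambda\in\mathcal K$ define
$$\ell_0=t^2(t\lambda_0-1),\qquad\ell_1=t^4\|\mu\|^2/2,\qquad\ell_2=t^4\|\lambda_U\|^2/2 .$$
These are bounded by Lemma 3, and $\ell_0\ge-1-\tau_0-o(1)$ by (3). With $h=\langle e,Z\rangle$ and bounded $\eta$,
$$t^2(\langle Z,\lambda\rangle-w)=\eta+\ell_0+Y-W+o(1),\qquad Y=t^2\langle Z,\mu+\lambda_U\rangle.\tag{11}$$
Here $Y\sim N(0,2\ell_1+2\ell_2)$. It is asymptotically independent of $W$: after a rotation it involves one coordinate of each block, and one coordinate contributes $O_P(t^2/k)=o_P(1)$ to $W$.

Fatou's lemma and Lemma 2 now give, uniformly on $\mathcal K$,
$$2e^{\ell_0+\ell_1+\ell_2+\tau_0}-o(1)\le(d/n)\,t^4\Psi(\lambda)\le2\ell_1+o(1).$$
Since $e^{x-1}\ge x$ with equality only at $x=1$, it follows that
$$(\ell_0,\ell_1,\ell_2)=(-1-\tau_0,\,1,\,0)+o(1).\tag{12}$$
Apply (12) to two points of $\mathcal K$ and their midpoint. The parallelogram law shows that $\mathcal K$ has diameter $o(1/L)$. Its width in the direction $e$ is $o(L^{-3/2})$. The statements about $\mathcal K$ and $f$ hold on a typical event determined by $(\xi,X_{-j})$.

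**Step 2: The price.** For the member's error $\Delta$, (5) and (12) show that (10) is an equality at $\epsilon=1$, up to the $o(1)$ term. Its left side is affine in $\epsilon$. Using (10) on both sides of $\epsilon=1$, we see that this line converges to the tangent of the parabola on the right.

On $G$, the term $\|\Delta_J\|_1\le sb_*$ is negligible. Evaluating the tangent at $\epsilon=0$ gives
$$\|\Delta\|_1=\frac{\sqrt n}t\Big(1-\frac{1-\tau_0+o(1)}{2L}\Big).$$
By (8) and (9), $\varrho=1+(\tau_0+o(1))/(2L)$. So the price is $\tau_0+o(1)$.

**Step 3: Response of one coordinate.** Let $\lambda=\nabla f(\xi)$. Fix $x>0$ and put $b=x/(t\sqrt n)$. We claim that
$$f(\xi-bX_j)-f(\xi)+b\langle\lambda,X_j\rangle=\frac{b^2\sqrt n}{2t}+o_P(b/L).\tag{13}$$

Take $\nu$ and $\tilde\xi$ as in Lemma 4. By Step 1 and the mean value theorem,
$$f(\nu\tilde\xi)-f(\tilde\xi)=(1+o(1))\,b^2\sqrt n/(2t).$$
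Let $Pf=\mathbb E[f(\tilde\xi)\mid\xi,X_{-j}]$. The map $X_j\mapsto f(\tilde\xi)+(b/\nu)\langle\lambda,X_j\rangle$ has gradient $o(b/L)$ when $\|X_j\|\le2\sqrt n$, and $O(b)$ everywhere. By the Gaussian Poincaré inequality, it equals $Pf+o_P(b/L)$.

It remains to compare $Pf$ with $f(\xi)$. Condition on a typical $X_{-j}$, so that $f$ is $2A$-Lipschitz. Expand $f=\sum_if_i$ by Hermite degree and put $\rho=1/\nu$. For $i\ge1$,
$$(1-\rho^i)^2\le(1-\rho)\,i\,\big[(1-\rho^{i-1})+(1-\rho)\big].$$
Multiplying by $\mathbb Ef_i^2$ and summing gives
$$\mathbb E(Pf-f(\xi))^2\le(1-\rho)\Big[\tfrac12\mathbb E\|\nabla f(\tilde\xi)-\nabla f(\xi)\|^2+(1-\rho)\,\mathbb E\|\nabla f(\xi)\|^2\Big].$$
By Step 1, the right side averages to $o(b^2/L^2)$. This proves (13).

The left side of (13) is $o(bL^{-3/2})$-Lipschitz in $h=\langle e,X_j\rangle$. So (13) holds uniformly over $|h|\le2t$, with the rest of $X_j$ kept random.

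Put $S=t^2(\langle\lambda,X_j\rangle-w_j)$. For the function $F$ in (6), we obtain
$$t^3\sqrt n\,(F(b)-F(0))=-Sx+x^2/2+o_P(1).$$
Convexity makes this locally uniform in $x$. Hence, for bounded $S$,
$$t\sqrt n\,\Delta_j=S_++o_P(1),\qquad t^2(\langle\hat\lambda,X_j\rangle-1)=W-S_-,\tag{14}$$
where $\hat\lambda$ is the certificate with all columns and $W=t^2(w_j-1)$. The second identity holds because $\hat\lambda=\lambda$ if $\lambda$ satisfies the $j$th constraint, while otherwise that constraint is tight.

**Step 4: The joint limit.** Index the two members' variables by $m=1,2$, and put
$$\hat a^2=\tau_0+t^4\|\hat\lambda_1-\hat\lambda_2\|^2/4 .$$
By Step 1, $\hat a$ is typically bounded and changes by $o(1)$ when column $j$ is deleted.

Condition on $(\xi,X_{-j})$, and restrict the measure $\mathbb P/p$ to $\{\max(S_1,S_2)>0\}$. By (11) and (12), it is asymptotic to the restriction of the following measure $Q$:
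$$S_m=\eta-1-\tau_0+Y_m-W_m .$$
Here $\eta$ has density $e^{-\eta}$ on $\mathbb R$. The $W_m$ are independent $N(0,2\tau_0)$ variables. Independently, $(Y_1,Y_2)$ is centered Gaussian with variances 2 and $\operatorname{Var}(Y_1-Y_2)=4(\hat a^2-\tau_0)$.

Moments converge as well. Indeed, (2) gives
$$\mathbb P(S_m>x\mid\text{all variables except }h)\le Cp\,e^{C|Y_m|+C|W_m|-cx}\qquad(x\ge0),$$
and Lemma 4(a) gives exponential tails for $t\sqrt n|\Delta_{mj}|$ on $G$.

Now change variables from $\eta$ to $S_1$. This tilts the Gaussian variables by $e^{Y_1-W_1-1-\tau_0}$, which has mean one. So under $Q$, the variable $S_1$ has density $e^{-S_1}$. Independently of it, $N=S_2-S_1$ is $N(-2\hat a^2,4\hat a^2)$, and $W_1-W_2$ has mean $-2\tau_0$.

We have $\int_0^\infty x(x+N)_+e^{-x}dx=(2+|N|)e^{-N_-}$. The density of $N$ at $-x$ is $e^x$ times its density at $x$. Therefore
$$Q[S_{1+}^2]=2,\qquad Q[S_{1+}S_{2+}]=2\,\mathbb E[(2+N)\mathbf 1_{N>0}]=2H(\hat a).\tag{15}$$
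Using $S_{2-}=S_{2+}-S_1-N$, we also get
$$Q[S_{1+}S_{2-}]=2\Gamma(\hat a),\qquad Q[(W_1-W_2)S_{1+}]=-2\tau_0.\tag{16}$$

**Step 5: Determining $\hat a$.** Both members interpolate, so
$$\sum_j\langle\hat\lambda_1-\hat\lambda_2,X_j\rangle(\Delta_{1j}-\Delta_{2j})=0.\tag{17}$$
On $G$, the coordinates in $J$ contribute $O(sb_*)=o(\sqrt n/t^3)$. For $j\notin J$, the positive and negative cases are symmetric, and opposite signs are negligible by Lemma 4(b). In the positive case, (14) shows that $t^3\sqrt n$ times the summand is asymptotically
$$(W_1-W_2)(S_{1+}-S_{2+})+S_{1+}S_{2-}+S_{2+}S_{1-}.$$
By (16) and the symmetry between members, its $Q$-integral is $4(\Gamma(\hat a)-\tau_0)$.

Multiply (17) by $(\Gamma(\hat a)-\tau_0)\,t^3/\sqrt n$ and apply $\bar{\mathbb E}$. In the $j$th term, replace $\hat a$ by its version without column $j$, and use Step 4. This gives $\bar{\mathbb E}(\Gamma(\hat a)-\tau_0)^2\to0$, so $\hat a\to a$ in probability.

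Finally, sum (15) over $j\notin J$, using $t^2=2L$ and $sb_*^2=o(1/L)$. We obtain
$$L\,\bar{\mathbb E}\|\Delta_1\|^2\to1,\qquad L\,\bar{\mathbb E}\langle\Delta_1,\Delta_2\rangle\to H(a).$$
The same limits hold for every pair of members, which proves the theorem. ∎

### B.3 Proof of Theorem 3

Put $\alpha=k/2$. The minimizer $w(z)$ in the definition of $\Lambda$ solves $zw^2=1-w$, and $\Lambda'(z)=w(z)^2/2$. Let $z=T^2/\alpha$, which is bounded, and let $w_T=w(z)$. Enlarge $A$ so that $[w_T/2,2]\subset[1/A,A]$.

**Laplace estimates.** On $[1/A,A]$, the density of $w$ is comparable to $\sqrt\alpha\,e^{-\alpha I(w)}$, and $\bar\Phi(Tw)\asymp e^{-T^2w^2/2}/T$. The combined exponent has second derivative comparable to $\alpha$. Hence $p\asymp e^{-\alpha\Lambda(z)}/T$.

Also $p\asymp e^{-L}/t$. It follows that $z=z_k+O(1/\alpha)$ and
$$T^2w_T^2/2=L-\tau_k+O(1).\tag{18}$$
Moreover, the law of $w$ tilted by $\bar\Phi(Tw)/p$ has density at most $C\sqrt\alpha\,e^{-c\alpha(w-w_T)^2}$ on $[1/A,A]$.

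**The price.** By (4), (5) and Lemma 3, $T\|\Delta\|_w=(1+O(1/L))\sqrt n$ on $G$. Take
$$\omega_j=T\big(w_j\pm\epsilon(w_j-w_T)\big)_+,\qquad\epsilon=c\sqrt k/L,$$
with $c$ small. The tilted density bound and (2) give $d\,\mathbb E\psi(\omega_j)\le Cn/L$. Applying (4) with both signs,
$$\epsilon T\,\big|\|\Delta\|_w-w_T\|\Delta\|_1\big|\le C\sqrt n/L .$$
Thus $Tw_T\|\Delta\|_1=(1+O(k^{-1/2}))\sqrt n$. By (8), (9) and (18), the price is $\tau_k+O(L/\sqrt k)$.

**The overlap.** Chernoff's bound gives $\mathbb P(w'\le x)\le e^{-\alpha I(\min(x,1))}$. Inserting this factor in the Laplace estimate,
$$pq\le CT^{-1}e^{-2\alpha\Lambda(z/2)},\qquad\text{so}\qquad q\le Ce^{-\gamma_k}.$$
For the reverse bound, restrict $w$ and $w'$ to $[x,x+\alpha^{-1/2}]$ with $x=w(z/2)$. This event has probability at least $ce^{-2\alpha I(x)}$. On it, $\bar\Phi(T\max(w,w'))\ge e^{-CL/\sqrt k}\bar\Phi(Tx)$. Hence $q\ge ce^{-\gamma_k-CL/\sqrt k}$.

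The function $q\log^2(e^2/q)$ is increasing on $(0,1]$. Proposition 1 therefore gives the risk bounds, once we check the stated properties of the exponents.

**The exponents.** We have $\tau_k=\alpha I(w(z_k))$ and $1-w(z_k)\asymp z_k\asymp L/k$. So $\tau_k\asymp L^2/k$. Differentiating $x\mapsto x\Lambda(z_k/x)$ gives
$$\gamma_k=\alpha\int_1^2I(w(z_k/x))\,dx\le\tau_k .$$
With $w=w(z)$, the ratio
$$\frac{I(w(z))}{z^2}=\int_0^1\frac{w^4x}{1-x+xw}\,dx$$
increases in $w$, and so decreases in $z$. Therefore $\gamma_k\ge\tau_k\int_1^2x^{-2}dx=\tau_k/2$.

The bound $\Lambda'(z)\le1/(2z)$ gives $\gamma_k\ge L-\alpha$. The asymptotics for $k/L\to\infty$ follow from the Taylor expansion $\Lambda(z)=z/2-z^2/2+O(z^3)$. ∎

### B.4 Proof of Theorem 4

Since $w\ge1$ and $\mathbb P(w=1)=1/M$, we have $T\le t$ and $\bar\Phi(T)\le M\bar\Phi(t)$. By Mills' ratio,
$$T^2/2\ge L-\log M-C\ge\delta L/2 .$$
On $G$, (5) and Lemma 3 give $\|\Delta\|_1\le\|\Delta\|_w\le(1+C/L)\sqrt n/T$. By (8) and (9), $L\varrho^{-2}\ge T^2/2-C$. So the price is at most $\log M+C$.

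No coordinate is assigned to two members, so $\max(w,w')=3/\sqrt\delta$. Hence $q=\bar\Phi(3T/\sqrt\delta)/p\le e^{-3L}$, and $q\log^2(e^2/q)\le1/M$. Proposition 1 completes the proof. ∎
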